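# Rules of Thumb for Reading Redundant Data in Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gatterbauer's sampling model predicts how much information a random sample of redundant data contains. We ask how accurately this prediction can hold for *every* sample made of $m$ contiguous blocks, if we may choose the order in which the data is stored. For a Zipf distribution with $N$ pieces of information and fixed $m$, shuffling guarantees an error of $O(\sqrt{N\log N})$. We prove that the best possible error is *polylogarithmic for one block, but $\Theta(N^{1/4})$ for two blocks*. More generally, the two-block error is $\Theta(N^{1/(2+2\gamma)})$ for power laws with tail exponent $0<\gamma<2$. For these power laws and fixed $m\ge3$, we give upper and lower bounds whose exponents differ but are both $\frac12-\Theta(\frac1m)$. Finally, for power laws and recall in a fixed interval, we locate a threshold: error $N^{o(1)}$ is achievable with $o(\log N)$ blocks, and error $N^{1/2-o(1)}$ is unavoidable with $\omega(\log N)$ blocks.

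## 1 Introduction

The 40-20 rule of Gatterbauer [1] says that a random 20% of Zipf-distributed data reveals at most about 40% of the information. Actual retrieval, however, tends to read runs of consecutive pages or records. What it learns then depends on how the data is laid out. Can we order a corpus so that every contiguous fifth contains the predicted vocabulary? Can such a guarantee be more accurate than a random sample? What happens if the reader skips ahead once, or many times? In short, *how far can a prediction for the average sample be improved to a guarantee for all block samples?*

We keep the model of [1], with three changes: (1) the data set is finite; (2) we choose its order, knowing all its contents; and (3) an adversary then chooses $m$ blocks. We measure the error in pieces of information. The benchmark for $N$ pieces is $\sqrt N$, the order of the random fluctuation computed in [1] for uniform redundancy.

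**Main contributions.** (1) Every data set has a layout in which each single block matches the prediction up to an error polylogarithmic in the data size. For power laws, a logarithmic error is unavoidable. (2) For power laws with $0<\gamma<2$, we determine the optimal error for two blocks up to a constant factor, and it is polynomial. (3) For the same power laws, we bound the error for any fixed number of blocks from both sides. (4) For power laws and recall in a fixed interval, we show that the polynomial advantage over shuffling is lost at about $\log N$ blocks. Complete proofs are in the appendix.

## 2 Basic notions

A data set has $a$ data items, which carry $N$ pieces of information ($a_u$ in [1]). We also call the pieces *colors*. Color $i$ has $\rho_i$ copies, where $\rho_1\ge\dots\ge\rho_N\ge1$. A *layout* assigns the items bijectively to the positions $[a]=\{1,\dots,a\}$. A *block* is an interval of positions. An *$m$-block sample* $S$ is a union of at most $m$ blocks, and its *recall* is $r=|S|/a$.

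Let $b_{uk}(S)$ be the number of colors with at least $k$ copies in $S$. Propositions 1 and 2 of [1] predict the value
$$\Phi_k(r)=\sum_{i=1}^N\mathbf P[\mathrm{Bin}(\rho_i,r)\ge k].$$
In particular, $\Phi_1(r)/N$ is the predicted *unique recall*. The *optimal error* for the first $K$ redundancy layers is
$$\boxed{D_{m,K}=\min_{\text{layouts}}\ \max_{m\text{-block }S}\ \max_{1\le k\le K}\ \bigl|b_{uk}(S)-\Phi_k(|S|/a)\bigr|.}$$
We write $D_m=D_{m,1}$.

For example, let every color have two copies. The predicted unique recall at $r=0.2$ is 36%. A block of the layout $1,1,2,2,\dots$ yields about 20%, and a block of the evenly spaced layout $1,\dots,N,1,\dots,N$ yields 40%. Both errors are linear in $N$.

A *power-law data set* with exponent $\gamma>0$ is one with
$$c_1(N/i)^{1/\gamma}\le\rho_i\le c_2(N/i)^{1/\gamma}\qquad(1\le i\le N)$$
for fixed $c_1,c_2>0$. This covers the quantiles of all three power laws in [1], and of its invariant family for $\tau<1$. Zipf's law is $\gamma=1$. Statements about power laws are for large $N$, with constants that may depend on $\gamma,c_1,c_2$. Note that $\log a=O(\log N)$.

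## 3 Unique recall for one block

We start with a construction for arbitrary redundancy distributions. Let $N_{>R}$ be the number of colors with more than $R$ copies.

**Proposition 1 (Balanced layouts).** *There is an absolute constant $c$ such that, for fixed $m$ and $K$, every data set and every integer $1\le R\le a$ satisfy*
$$D_{m,K}=O\Bigl((\log 2a)^{cm}\bigl(R^{(m-1)/2}+\sqrt{N_{>R}}\bigr)\Bigr).$$

The proof halves the positions repeatedly and decides how many copies of each color go to either half. A decision affects only samples with an endpoint in the part being halved. One block is thereby pinned down, which explains the exponent $m-1$.

**Theorem 1 (One block).** *For fixed $K$, every data set has $D_{1,K}=O((\log 2a)^c)$. Every power-law data set has $D_1=\Omega(\log N)$.*

The lower bound turns consecutive copies of a color into points in the plane and applies Schmidt's theorem on irregularities of distribution.

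## 4 Unique recall for two and more blocks

Let $h$ be the *h-index* of the data, the largest number with $\rho_h\ge h$. Proposition 1 bounds $D_2$ by $\sqrt h$ times logarithmic factors. A power law has $h=\Theta(N^{1/(1+\gamma)})$. For $\gamma<2$, our main result identifies $\sqrt h$ as the exact order.

**Theorem 2 (Two blocks).** *Every power-law data set with $0<\gamma<2$ has*
$$\boxed{D_2=\Theta\bigl(N^{1/(2+2\gamma)}\bigr).}$$
*The upper bound holds for all $\gamma>0$.*

For the upper bound, we show that the errors of the construction decay geometrically away from one critical redundancy and one critical block length. For the lower bound, we find, in any accurate layout, order $h$ short windows whose contents vary on order $h$ colors. The prediction requires these windows to be uncorrelated, and there are too few colors for that. The offending samples have recall $O(1/h)$.

**Rule of thumb 1 (The second block).** *For Zipf data, the best worst-case error in the number of pieces learned is polylogarithmic for one block and of order $N^{1/4}$ for two.*

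Both arguments also give bounds for more blocks.

**Theorem 3 (A fixed number of blocks).** *Fix $m\ge2$ and $K$, and let $\kappa=\lfloor m/2\rfloor$. Every power-law data set with $0<\gamma<2$ has*
$$\Omega\Bigl(N^{\frac{\kappa}{2(\kappa+\gamma)}}\Bigr)\le D_m\le D_{m,K}\le N^{\frac{m-1}{2(m-1+\gamma)}}(\log N)^{O(m)}.$$

## 5 The 40-20 rule for many blocks

The 40-20 rule concerns a constant fraction of the data. Such samples tolerate many more blocks.

**Theorem 4 (Threshold).** *Fix $0<r<r'<1$.*

*(a) Fix $K$ and let $m=o(\log N)$. Every data set has a layout in which all $m$-block samples of recall at least $r$ have error $N^{o(1)}$, for all $k\le K$.*

*(b) Fix a power law with any $\gamma>0$, and fix $\varepsilon>0$. There is a constant $C$ such that, for $m\ge C\log N$, every layout has an $m$-block sample with recall in $[r,r']$ and error at least $N^{1/2-\varepsilon}$ for $k=1$.*

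Part (a) spaces the frequent colors evenly and balances the rare ones. Part (b) uses a Fourier expansion over all choices of blocks.

As an example, take $\rho_i=\lfloor N/i\rfloor$, for which $\Phi_1(0.2)=\frac{\ln5}{4}N+O(1)$. By (a), we can arrange that every 20% sample of $m=o(\log N)$ blocks contains $\frac{\ln 5}{4}N\pm N^{o(1)}$ pieces.

**Rule of thumb 2 (The $\log N$ rule).** *For power-law data and recall in a fixed interval, a good layout reduces the worst-case error to $N^{o(1)}$ if $m/\log N\to0$. If $m/\log N\to\infty$, every layout has error at least $N^{1/2-o(1)}$.*

## 6 Related Work

The predictions $\Phi_k$ are taken from [1], which leaves non-random retrieval to future work. Chaudhuri, Das and Srivastava [2] show that block-level samples can mislead distinct-value estimators, and they adapt the estimators. Random sample partitions [3] instead store the data so that blocks are random samples. Tijdeman [4] keeps the count of every color nearly proportional in every block, which does not give the predicted unique recall (see Section 2). We know of no earlier bound on $D_m$ for power laws that improves on shuffling, and of no earlier lower bound.

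The closest discrepancy results concern fixed dimension. Cooper [5] studies how permutations map intervals to intervals, which resembles redundancy two, and also obtains a lower bound from Schmidt's theorem [6]. Point sets with polylogarithmic discrepancy exist for every measure in fixed dimension [7] and can be obtained by modifying a random sample [8]. A color, however, is a point in dimension $\rho_i$, which is unbounded here. We show that polylogarithmic error survives for one block and fails for two.

Theorem 2 has the same form as the $n^{1/4}$ theorem for arithmetic progressions of Roth [9] and Matoušek and Spencer [10]. We borrow the latter's use of partial coloring with size-dependent allowances. Our construction also uses the partial coloring lemma of Lovett and Meka [11], the bitwise rounding of Lovász, Spencer and Vesztergombi [12], and range trees [13]. The last step of our polynomial lower bound is Welch's inequality [14], applied to products as in Rao's bound for orthogonal arrays [15].

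## 7 Discussion and Outlook

A good layout can make the sampling predictions of [1] hold for all block samples, with accuracy well beyond $\sqrt N$. The number of blocks limits this improvement. We have not determined the power of the logarithm for one block, the exponent for fixed $m\ge3$, or the two-block error for $\gamma\ge2$. Our layouts may depend on $m$, and the bounds are asymptotic, with constants we have not optimized.

# A Nomenclature and cited results

The letters $c,C$ denote positive constants that may change between uses. In the *independent model*, every data item is placed independently and uniformly in $[a]$, with collisions allowed. There, $\mathbf E\,b_{uk}(S)=\Phi_k(|S|/a)$ for every set $S$.

We use three published results.

**Partial coloring [11].** Let $x\in[-1,1]^\nu$, $v_j\in\mathbb R^\nu$ and $\lambda_j\ge0$ satisfy $\sum_j e^{-\lambda_j^2/16}\le\nu/16$. Then some $x'\in[-1,1]^\nu$ has at least $\nu/2$ coordinates equal to $\pm1$ and satisfies $|\langle x'-x,v_j\rangle|\le\lambda_j\|v_j\|_2$ for all $j$. (The tolerance in [11] is removed by compactness.)

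**Schmidt's theorem [6].** For any $n$ points in the unit square, some axis-parallel rectangle contains a number of points that differs from $n$ times its area by $\Omega(\log n)$.

**Tijdeman's theorem [4].** For any finite probability vector $(p_i)$, there is a sequence in which, for all $i$ and $t$, the number of occurrences of $i$ among the first $t$ terms differs from $tp_i$ by less than 1.

# B Details Section 3 (one block)

## B.1 Shuffling and merging

**Lemma 1.** *(a) Every data set has $D_{m,K}=O(\sqrt{mN\log 2a})$. (b) If two data sets with disjoint colors have optimal errors $D'$ and $D''$, their union has optimal error at most $D'+D''+2m$.*

*Proof.* (a) Shuffle uniformly and fix $S$. The items in $S$ are distributed as a Bernoulli sample of rate $r=|S|/a$, conditioned on having size $|S|$. This size is the mode, so it has probability at least $1/(a+1)$. By Hoeffding's inequality,
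$$\mathbf P\bigl[|b_{uk}(S)-\Phi_k(r)|>t\bigr]\le2(a+1)e^{-2t^2/N}.$$
Take a union bound over $k\le a$ and the at most $(a+1)^{2m}$ samples.

(b) Let the sizes be $a'$ and $a''$. Interleave the two layouts so that the first $t$ positions hold $\lfloor ta'/a\rfloor$ items of the first. An $m$-block sample of recall $r$ induces $m$-block samples whose sizes are within $m$ of $ra'$ and $ra''$. The prediction of a data set of size $a'$ is $a'$-Lipschitz in the recall. So each of the two predictions changes by at most $m$. □

## B.2 Signs for boxes

Suppose that each of at most $n$ elements owns at most $P$ *records*, which are points in $\mathbb R^d$. The set of all records in an axis-parallel box is *simple* if its records have distinct owners. Given signs on the elements, its *discrepancy* is the absolute value of the sum of its owners' signs.

**Lemma 2.** *(a) There are signs for which every simple set has discrepancy at most*
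$$16\sqrt P\,T^{3/2}\log_2 2n,\qquad T=\binom{\lceil\log_2nP\rceil+2d}{2d}.$$

*(b) Suppose the records are divided into at most $P$ groups of at most $n$ records each, and simple sets are formed within one group. For $0<\varepsilon<\frac12$, there are signs for which every simple set of $z$ records has discrepancy $O_{d,\varepsilon}\bigl(\min(P,z)^{1/2-\varepsilon}(n+P)^\varepsilon\bigr)$.*

*Proof.* Replacing a point $p$ by $(p,-p)$ turns boxes into lower orthants in dimension $q=2d$. Start from $x=0$ and repeatedly apply partial coloring to the $\nu$ *active* elements, those not yet at $\pm1$. Each round at least halves $\nu$.

For a set $B$ of records with distinct owners, let $|B|_*$ count its active owners. Limiting the change of its sum in one round to $\Delta$ has *cost*
$$\exp\bigl(-\Delta^2/(16|B|_*)\bigr)\le16|B|_*/\Delta^2.$$
Sets without active owners cost nothing. The total budget is $\nu/16$.

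(a) Any collection of at most $2^l$ points in $\mathbb R^q$ has a family of *canonical* sets with two properties. Each point is in at most $\binom{l+q}{q}$ of them, and each orthant is a disjoint union of at most that many.

For $l=0$ or $q=0$, take the whole set. Otherwise, split the points into a lower and an upper half by the last coordinate. Take the families of both halves, and the family of the lower half with that coordinate deleted. An orthant either avoids the upper half, or its last constraint holds on the whole lower half. So both counts are at most $\binom{l+q-1}{q}+\binom{l+q-2}{q-1}\le\binom{l+q}{q}$.

The canonical sets have total active size at most $\nu PT$. Hence we can impose $\Delta=16\sqrt{PT}$ on all those with distinct owners. Sum over at most $T$ canonical sets and $\log_2 2n$ rounds.

(b) Within each group, replace coordinates by ranks, breaking ties arbitrarily. Binary expansion splits a lower orthant into dyadic boxes inside $[n]^q$, at most one of each *shape* (tuple of side lengths). Put $L_s=\log_2(2(n+P)/s)$.

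At most $L_s^q$ shapes have shortest side $s$. Each such shape has at most $P(n/s)^q$ boxes over all groups. These boxes hold at most $s$ records each, and at most $\nu P$ active records together. On each such box $B$ with distinct owners, impose both limits
$$\Delta_1=C\sqrt P\,L_s^{q/2+1},\qquad \Delta_2=C\sqrt{|B|_*(L_s+L_\nu)}.$$
With $s$ running over powers of two, the first limits cost at most $16\nu C^{-2}\sum_sL_s^{-2}$. Since $P\le\nu2^{L_\nu}$, the second cost at most
$$\nu\sum_sL_s^q\,2^{qL_s+L_\nu}e^{-C^2(L_s+L_\nu)/16}.$$
Both are below $\nu/32$ for large $C=C(d)$.

Consider a simple set of $z\ge1$ records and put $\mu=\min(P,z,\nu)$. Its sum changes in this round by at most
$$C\sum_sL_s^{3q/2+1}\sqrt{L_\nu\min(s,\mu)}\le C\sqrt\mu\,L_\mu^{O(d)}\le C\min(P,z)^{1/2-\varepsilon}\,\nu^{\varepsilon/2}(n+P)^{\varepsilon/2}.$$
The factors $\nu^{\varepsilon/2}$ sum to $O(n^{\varepsilon/2})$ over the rounds. □

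## B.3 Splitting a cell

A *state* partitions $[a]$ into intervals, called *cells*, and assigns $x_i(J)$ copies of color $i$ to each cell $J$, with $\sum_ix_i(J)=|J|$. Throw every copy independently and uniformly into its cell, and let $Z_k(S)$ be the expected value of $b_{uk}(S)$. With a single cell, $Z_k(S)=\Phi_k(|S|/a)$. With singleton cells, the state is a layout and $Z_k(S)=b_{uk}(S)$.

We pass from the first state to the second by repeatedly halving a cell $J$ into $J_1,J_2$, with $p=|J_1|/|J|\in[\frac13,\frac12]$ and sizes differing by at most one. This changes $Z_k(S)$ only if $S$ *cuts* $J$, meaning $\emptyset\ne S\cap J\ne J$. An $m$-block sample cuts at most $2m$ cells at each depth.

Fix $J$, write $x_i=x_i(J)$, and consider the colors with $x_i\ge1$. The *option* $(i,y)$ sends $y$ of these copies to $J_1$. Let $g_i^{S,k}(y)$ be the resulting probability that color $i$ has fewer than $k$ copies in $S$. Before the split, this probability is the mean of $g_i^{S,k}$ under $\mathrm{Bin}(x_i,p)$. Put
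$$\psi_i(y)=|y-px_i|/x_i,\qquad\sigma=\sigma(J)=\sum_{i:\,x_i\ge1}x_i^{-1/2}.$$
A *pair* $(i,y,y')$ consists of two options of one color with $y<y'$. A family of disjoint pairs is *$t$-admissible* if it has at most $2^t$ pairs of each color and
$$\sum_{\text{pairs}}\bigl(\psi_i(y)+\psi_i(y')\bigr)\le2^t\sigma.\tag{1}$$

**Lemma 3.** *Suppose that, for each $t\ge1$, every $t$-admissible family has signs $\chi$ with*
$$\Bigl|\sum\chi\cdot\bigl(g_i^{S,k}(y)-g_i^{S,k}(y')\bigr)\Bigr|\le Q_t,\qquad\Bigl|\sum\chi\cdot\frac{y'-y}{X}\Bigr|\le Q_t\tag{2}$$
*for all $k\le K$ and all $m$-block $S$ that cut $J$. Here $X$ is the largest $x_i$ occurring in the family. Then some split of $J$ changes each of these $Z_k(S)$ by at most $5Q$, where $Q=1+\sum_t2^{-t}Q_t$.*

*Proof.* Reserve the $\lceil3Q\rceil$ colors with the largest $x_i$. If there are no further colors, any split works. Otherwise, let $X_0$ be the largest remaining $x_i$.

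Approximate the binomial distributions of the remaining colors by distributions whose probabilities are multiples of $2^{-t_0}$. For large $t_0$, this changes the expectations of $\sum_ig_i^{S,k}$ and $\sum_iy_i/X_0$ by at most 1. It also leaves $\Psi=\sum_i\mathbf E\psi_i$ at most $\sigma$, since the binomial value is at most $\sigma/2$.

For $t=t_0,\dots,1$, pair up those options of each color whose probabilities are odd multiples of $2^{-t}$. Their number is even. Each has probability at least $2^{-t}$, so the family is $t$-admissible. Move mass $2^{-t}$ within each pair as directed by $\chi$ or by $-\chi$, choosing one that does not increase $\Psi$. All probabilities are now multiples of $2^{1-t}$.

At the end, each remaining color has one option $y_i$. Together they change $Z_k(S)$ by at most $Q$, and $|\sum_i(y_i-px_i)|\le QX_0$.

The reserved colors have $x\ge3QX_0$ copies in $J$. The number of these needed to fill $J_1$ is an integer within $QX_0$ of $px$, so it lies in $[0,x]$. Fill $J_1$ with any such copies. Each reserved color changes $Z_k(S)$ by at most 1, and $Q+\lceil3Q\rceil\le5Q$. □

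## B.4 Proof of Proposition 1

First assume $\rho_i\le R$ for all $i$. We express (2) through simple sets.

**Records.** After the split, an option $(i,y)$ divides $[a]$ into at most $2R+1$ *slots*: the cells containing color $i$, and the maximal runs of other cells. Let $S$ cut $J$ and consist of $m'\le m$ disjoint blocks with endpoints $e_1\le e_2<e_3\le\dots\le e_{2m'}$. Mark an endpoint $e_j\in J$.

The option has one record for every choice of $m'$, $j$ and a nondecreasing list of slots $s_1,\dots,s_{2m'}$ such that $s_j$ meets $J$ and the *inner count* is below $K$. The inner count is the number of copies strictly between slots $s_{2l-1}$ and $s_{2l}$, summed over $l$.

At most two slots meet $J$. No two empty slots are adjacent, so $\sum_l(s_{2l}-s_{2l-1})\le2K+2m$. A list is determined by these differences, by $s_j$, and by the left slots of the $m'-1$ unmarked blocks. A pair owns the records of both its options, and one *balance record* that stores $y'-y$. It therefore owns at most
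$$P=2^{O(K+m)}\binom{2R+m-1}{m-1}$$
records.

The coordinates of an option's record are the inner count and, for each listed slot, its first position, last position and number of copies. One further coordinate is a label, which encodes $m'$, $j$ and whether this is the first or second option. Balance records have their own label. After padding with zeros, the dimension is $d=6m+2$.

**Boxes.** For each cell $H$ containing an endpoint of $S$, take an independent infinite sequence of Bernoulli trials with success probability $|S\cap H|/|H|$. Let $B_H(x)$ count the successes among the first $x$ trials. For every option, the number of copies in $S$ is distributed as
$$\text{inner count}+\sum_HB_H(x_i(H)),\tag{3}$$
where the slots are those containing the endpoints. By linearity of expectation, we may use the same trials for all options.

Fix the trials and nonnegative integers $\beta_H$ with $\sum_H\beta_H<k$. For a given label, the following conditions define a box:

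- Slot $s_l$ contains $e_l$, for every $l$.
- If $e_l\in H$, the number of copies in $s_l$ lies in the interval $B_H^{-1}(\beta_H)$.
- The inner count is below $k-\sum_H\beta_H$.

The box is simple because $S$ determines the slots. As $(\beta_H)$ ranges over its at most $2^{K+2m}$ values, these boxes partition the first (or second) options for which (3) is below $k$.

Thus the first sum in (2) is an average of signed sums of $2^{O(K+m)}$ sums over simple sets. The second is the average, over $z\in[X]$, of the sums over the simple sets $\{y'-y\ge z\}$.

There are at most $a$ pairs. Lemmas 2(a) and 3, summed over all depths, give
$$D_{m,K}\le2^{O(K+m)}\sqrt P\,\binom{\lceil\log_2aP\rceil+2d}{2d}^{3/2}\log^2(2a).\tag{4}$$
For fixed $m,K$ and $R\le a$, this is $O((\log2a)^{cm}R^{(m-1)/2})$.

For a general data set, apply this bound to the colors with $\rho_i\le R$. Shuffle the others, and merge by Lemma 1. □

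## B.5 Proof of Theorem 1

The upper bound is Proposition 1 with $R=a$. For the lower bound, take a layout with one-block error $D\le\log N$ and write $\Phi=\Phi_1$. A constant fraction of the colors have $2\le\rho_i\le C$. Hence $\phi=-\Phi''(\frac12)=\Theta(N)$. Also, $\Phi'''=O(N)$ on $[\frac14,\frac34]$.

For consecutive copies of a color at positions $p<p'$, draw the point $(p/a,p'/a)$. The number of colors in a block equals its length minus the number of such consecutive pairs inside it. Consider a rectangle $(s,s']\times(t,t']$ with $s'<t$ and corners in $a^{-1}\mathbb Z^2$. Inclusion–exclusion over four blocks, in which the lengths cancel, shows that it contains
$$\int_s^{s'}\!\!\int_t^{t'}-\Phi''(y-x)\,dy\,dx\ \pm4D$$
points.

Restrict to the square of side $N^{-1/3}$ centered at $(\frac14,\frac34)$. Rounding the corners of a rectangle down to the grid preserves its count and changes the integral by $O(1)$, since $a\ge N$. Replacing the integrand by $\phi$ also costs $O(1)$. The square thus holds $\Theta(N^{1/3})$ points, and every rectangle in it receives its proportional share up to $8D+O(1)$. Schmidt's theorem gives $D=\Omega(\log N)$. □

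# C Details Section 4 (two and more blocks)

## C.1 Colors of comparable redundancy

**Lemma 4.** *Let a data set have at most $n$ colors, all with redundancy in $(R/2,R]$, where $R\le n^2$. For $0<\varepsilon<\frac1{10}$,*
$$D_2=O_\varepsilon\bigl(\min(n,R)^{1/2-2\varepsilon}(n+R)^{2\varepsilon}\bigr).$$

*Proof.* We refine B.4 for $m=2$ and $K=1$. Fix a cell $J$ and a $t$-admissible family. It has at most $n_t=2^tn$ pairs.

**The boxes are small on average.** Now all $\beta_H$ are zero. Take trials also for any half of $J$ without an endpoint; these are all successes or all failures. Let $G_l\in\{0,1,\dots,\infty\}$ be the number of initial failures for $J_l$. Say that an option *misses* if (3) is zero. This means $y\le G_1$ and $x_i-y\le G_2$, together with conditions outside $J$ that do not depend on $y$.

The first option of a pair is the only one to miss exactly when it misses and $y'>G_1$. The second is the only one to miss exactly when it misses and $x_i-y>G_2$. Add $y'$ and $x_i-y$ as coordinates to all records of the pair. Each of the two events then defines one simple set, and the first sum in (2) is the expected difference of their signed sums.

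For $0\le\zeta\le1$ and $0\le u<v$, concavity gives $\zeta^u-\zeta^v\le1-u/v$. Take $\zeta=1-|S\cap J_1|/|J_1|$ and compare both powers with $\zeta^{px_i}$:
$$\mathbf P[y\le G_1<y']=\zeta^y-\zeta^{y'}\le3\bigl(\psi_i(y)+\psi_i(y')\bigr).$$
The same bound holds for $\mathbf P[x_i-y'\le G_2<x_i-y]$. By (1), both simple sets have expected size at most $3\cdot2^t\sigma$. The balance sets have average size $\sum(y'-y)/X\le2^t\sigma$.

**The records form small groups.** The balance records and the records with $m'=1$ form one group of size $O(n_t)$. For $m'=2$, call the left slot of the unmarked block the *leading slot*. An option has $O(1)$ records with a given leading slot.

The options have at most $2n_t(2R+1)$ slots in total, and at most $2n_t$ begin at any position. We can therefore cut $[a]$ into at most $2R+2$ segments, in each of which at most $4n_t$ slots begin. Give each segment a group containing a copy of every record whose leading slot meets it.

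At most $6n_t$ slots meet a segment, so each group has $O(n_t)$ records. An option has $O(R)$ slot–segment incidences, so each pair still owns $O(R)$ records. For a given $S$, use the group of the segment containing the left endpoint of its unmarked block.

Lemma 2(b) and Jensen's inequality now give
$$Q_t\le C\min(R,2^t\sigma)^{1/2-\varepsilon}(2^tn+R)^\varepsilon.$$
By Lemma 3, splitting $J$ changes each $Z_1(S)$ by at most
$$C+C\min(R,\sigma(J))^{1/2-\varepsilon}(n+R)^\varepsilon.\tag{5}$$

**One cell length dominates.** We have $\sigma\le n$, $R\le n^2$ and $a\le n^3$. So (5) already shows that each $Z_1(S)$ stays within $O(n^{2/3})$ of its initial value throughout the construction. Put $\xi=R|J|/a$. We claim
$$\sigma(J)\le Cn\min(\xi,\xi^{-1/6}).\tag{6}$$
The first bound follows from $\sigma\le|J|\le n\xi$. For the second, we may assume $\xi\ge16$.

Since $|J|\ge\xi/2$, there is a block $S\subset J$ with $u=|S|/|J|\in[\frac1{4\sqrt\xi},\frac1{2\sqrt\xi}]$. Just before $J$ is split, the expected number of colors missing $S$ is
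$$\sum_i(1-u)^{x_i}\le\sum_i(1-|S|/a)^{\rho_i}+O(n^{2/3})\le ne^{-\sqrt\xi/8}+O(n^{2/3}).$$
Every color with $x_i\le\sqrt\xi$ contributes at least $\frac12$ on the left. Hence
$$\sigma\le n\xi^{-1/4}+2ne^{-\sqrt\xi/8}+O(n^{2/3}),$$
which proves (6) because $\xi\le n^2$.

The second term of (5) is at most $C\min(n,R)^{1/2-2\varepsilon}\sigma^\varepsilon(n+R)^\varepsilon$. A cell split at depth $l$ has $\xi=\Theta(R2^{-l})$, and a sample cuts at most four cells per depth. By (6), the values $\sigma^\varepsilon$ of these cells sum to $O(n^\varepsilon)$. The constant terms in (5) sum to $O(\log2a)$, which the claimed bound absorbs. □

## C.2 Upper bounds in Theorems 2 and 3

Put $h=N^{1/(1+\gamma)}$ and $\beta=1/(1+2\gamma)$. For each power of two $R\le h^{1+\beta}$, the colors with redundancy in $(R/2,R]$ number at most $n_R=\lceil Ch(h/R)^\gamma\rceil$, where we take $C\ge1$. Then $n_R^2\ge h^{2-2\beta\gamma}=h^{1+\beta}\ge R$. Lemma 4 bounds the error of this class by
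$$C\sqrt h\cdot\begin{cases}(R/h)^{1/2-2\varepsilon(1+\gamma)}&\text{if }R\le h,\\(h/R)^{\gamma/2-2\varepsilon(1+\gamma)}&\text{if }R>h.\end{cases}$$
For small $\varepsilon$, these bounds sum to $O(\sqrt h)$.

The remaining $O(h^{1-\beta\gamma})$ colors can be shuffled with error $o(\sqrt h)$. Merging all classes costs $O(\log N)$. This proves the upper bound of Theorem 2.

For Theorem 3, apply Proposition 1 with $R=\lceil N^{1/(m-1+\gamma)}\rceil$ and $N_{>R}=O(NR^{-\gamma})$. □

## C.3 Lower bounds in Theorems 2 and 3

Let $0<\gamma<2$, and let a layout have error $D$ for $k=1$ on $2\kappa$-block samples. Put
$$\lambda(w)=N(w/a)^\gamma,\qquad w_0=\lfloor\theta aN^{-1/(\kappa+\gamma)}\rfloor,\qquad\lambda_0=\lambda(w_0).$$
The small constant $\theta>0$ is chosen last, and no other constant depends on it. Since $a\ge N$, we have $w_0\to\infty$ and $\lambda_0\sim\theta^\gamma N^{\kappa/(\kappa+\gamma)}$. We prove $D\ge c\sqrt{\lambda_0}$, so we may assume $D\le\sqrt{\lambda_0}$. All widths $w$ below are bounded multiples of $w_0$.

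A *window* $W$ consists of two adjacent blocks of length $w$. Let $v_i(W)=1$ if color $i$ occurs in both, and $v_i(W)=0$ otherwise. For $j\le2\kappa$ disjoint windows, inclusion–exclusion over their halves gives
$$\Bigl|\sum_iv_i(W_1)\cdots v_i(W_j)-\mu_j\Bigr|\le4^jD,\tag{7}$$
where $\mu_j$ is the expectation in the independent model.

We have $\rho_iw/a=\Theta((\lambda(w)/i)^{1/\gamma})$. Because $\gamma<2$,
$$\mu_1\le\sum_i\min(1,\rho_iw/a)^2\le C\lambda(w).$$
Each of the first $c\lambda(w)$ colors hits four given halves with probability at least $\frac12$. Hence $\mu_2\ge c\lambda(w)$.

**Step 1: many colors vary at a common width.** Regard $[a]$ as a cycle, and let $q_i(w)$ be the mean of $v_i$ over all $a$ placements of a window. The case $j=1$ of (7) also holds for windows that wrap around, since two blocks are allowed. Two independent placements are disjoint and do not wrap with probability $1-o(1)$. Therefore, for constants $A,A'>0$,
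$$\sum_iq_i(w)\le A\lambda(w),\qquad\sum_iq_i(w)^2\ge2A'\lambda(w).$$
With $\delta=\min(\frac12,A'/A)$, it follows that
$$A'\lambda(w)\le\#\{i:q_i(w)\ge\delta\}\le A\lambda(w)/\delta.$$
Let $j_0=\lceil4/\delta\rceil$, and choose a constant integer $j_1>j_0$ with $A'j_1^\gamma\ge Aj_0^\gamma/\delta+1$. Then at least $\lambda_0$ colors satisfy $q_i(j_0w_0)<\delta\le q_i(j_1w_0)$.

The fraction of cyclic blocks of length $w$ that contain color $i$ is $p_i(w)=\frac1a\sum_g\min(g,w)$, where $g$ runs over the distances between cyclically consecutive copies. Thus $p_i$ is nondecreasing and $p_i(w)/w$ is nonincreasing. Since $q_i(w)=2p_i(w)-p_i(2w)$, passing from $jw_0$ to $(j+1)w_0$ raises $q_i$ by at most $2/j\le\delta/2$ for $j\ge j_0$.

Each of our colors therefore has $q_i(jw_0)\in[\delta/2,\delta]$ for some $j_0\le j<j_1$. Fix a width $w=jw_0$ at which this holds for at least $\lambda_0/j_1$ colors. Call these colors *varying*.

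**Step 2: choosing windows.** Let $n=\lfloor\delta a/(40w)\rfloor$. Choose $W_1,\dots,W_{2n}$ in turn, each uniformly among the placements that neither wrap nor meet an earlier window. At most $10nw\le\delta a/4$ placements are ever excluded. For a varying color, each of the two values of $v_i(W_s)$ thus has conditional probability at least $\delta/4$.

Define $u_i\in\{0,\pm1\}^M$, indexed by the $M=\binom n\kappa$ subsets $U\subset[n]$ of size $\kappa$, through
$$u_i(U)=\prod_{s\in U}\bigl(v_i(W_{2s-1})-v_i(W_{2s})\bigr).$$
Varying colors have $\mathbf E\|u_i\|_2^2\ge(\delta/4)^\kappa M$. By Jensen's inequality, we can fix the windows so that $\sum_i\|u_i\|_2^4\ge c\lambda_0M^2$.

**Step 3: the correlations cannot all be small.** Let $G=\sum_iu_iu_i^{\mathsf T}$, summed over all colors. Each entry expands into $4^\kappa$ signed sums of the form (7). It is therefore within $CD$ of its expectation in the independent model.

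If $U\ne U'$, choose $s\in U\setminus U'$. Exchanging $W_{2s-1}$ and $W_{2s}$ preserves that model and negates $G_{U,U'}$. So the expectation is zero, and $|G_{U,U'}|\le CD$. Diagonal entries are at most $2(\mu_1+4D)\le C\lambda_0$. Consequently,
$$c\lambda_0M^2\le\sum_{i,i'}\langle u_i,u_{i'}\rangle^2=\sum_{U,U'}G_{U,U'}^2\le CM\lambda_0^2+CM^2D^2.$$
Finally, $\lambda_0/M\le C\lambda_0(w_0/a)^\kappa\le C\theta^{\kappa+\gamma}$. For small $\theta$, the first term on the right is at most half the left side. Hence $D^2\ge c\lambda_0$. □

# D Details Section 5 (many blocks)

## D.1 Proof of Theorem 4(a)

Choose $R=\lceil C\log N\rceil$ so that $\mathbf P[\mathrm{Bin}(R,r)<K]\le1/N$ and $rR-2m\ge K$. Call a color *light* if $\rho_i\le R$, and *heavy* otherwise.

The light colors have at most $NR$ items. A binomial coefficient with upper entry $O(\log N)$ and lower entry $o(\log N)$ is $N^{o(1)}$. Thus (4) gives them a layout with error $N^{o(1)}$.

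Treat all light colors as one color and apply Tijdeman's theorem to the relative frequencies. The first $a$ terms contain every color exactly the right number of times. Fill the light positions in the order just constructed.

In an $m$-block sample of recall at least $r$, each heavy color has at least $rR-2m\ge K$ copies. The total prediction for the heavy colors is thus off by at most 1. The light items form an $m$-block sample whose size is within $2m$ of proportional. As in Lemma 1(b), this adds at most $2m$ to their error. □

## D.2 Proof of Theorem 4(b)

Let $j=\lfloor\eta\ln N\rfloor$ for a small constant $\eta>0$. We will choose $n$ with $2j\le n=O_\eta(\log N)$. The constants $C_1,C_2$ below do not depend on $\eta$ or $n$.

Let $S_0$ be the first $\lceil ra\rceil$ positions. Follow it by blocks $I_1,\dots,I_n$, each of length $\lfloor(r'-r)a/(2n)\rfloor$. For $U\subseteq[n]$, the sample $S_U=S_0\cup\bigcup_{s\in U}I_s$ has at most $n+1$ blocks and recall in $[r,r']$. Let $D$ be the largest error among these samples.

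For each color that misses $S_0$, let $T_i=\{s:i\text{ occurs in }I_s\}$ and $t_i=|T_i|$. Sums over $i$ now run over these colors. The number of colors missing $S_U$ is
$$\sum_i\mathbf 1[T_i\cap U=\emptyset]=\sum_{V\subseteq[n]}(-1)^{|U\cap V|}F_V,\qquad F_V=\sum_{i:\,T_i\supseteq V}2^{-t_i}.$$
Let $F$ be the vector of the $M=\binom nj$ coefficients with $|V|=j$, and let $F^0$ be its expectation in the independent model. Parseval's identity gives
$$\|F-F^0\|_2\le D.\tag{8}$$

All entries of $F^0$ are equal. Their sum $H$ is at most $N$, because $\binom tj2^{-t}\le1$. For a lower bound on $H$, consider the at least $cNj^{-\gamma}$ colors with $j\le\rho_i\le Cj$. With probability at least $((r'-r)/8)^j(1-r')^{Cj}$, the first $j$ copies of such a color fall into distinct blocks $I_s$ and the others fall outside $S_{[n]}$. The color then contributes $2^{-j}$. Hence $H\ge Ne^{-C_1j}$.

Put $C_2=3C_1+\ln72$, and let $n$ be minimal with $M\ge4Ne^{C_2j}$. Since $\binom{2j}j\le4^j$, we have $n>2j$, and minimality gives $M\le8Ne^{C_2j}$. The bound $\binom nj\ge(n/j)^j$ gives $n=O_\eta(\log N)$.

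If $D\ge H/(2\sqrt M)$, then $D\ge\frac16\sqrt N\,e^{-(C_1+C_2/2)j}$.

Otherwise, (8) gives $\sum_i\binom{t_i}j2^{-t_i}=\|F\|_1\ge H/2$. The binomial theorem gives $\binom tj2^{-t/2}\le(\sqrt2-1)^{-j}\le3^j$. By nonnegativity and Hölder's inequality,
$$\|F\|_2^2\ge\sum_i\binom{t_i}j4^{-t_i}\ge\frac{\bigl(\sum_i\binom{t_i}j2^{-t_i}\bigr)^3}{\bigl(\sum_i\binom{t_i}j2^{-t_i/2}\bigr)^2}\ge\frac{(H/2)^3}{9^jN^2}\ge Ne^{-C_2j}.$$
On the other hand, $\|F^0\|_2=H/\sqrt M\le\frac12\sqrt N\,e^{-C_2j/2}$. So (8) gives $D\ge\frac12\sqrt N\,e^{-C_2j/2}$.

In both cases, $D\ge\frac16N^{1/2-(C_1+C_2/2)\eta}$. This is at least $N^{1/2-\varepsilon}$ when $\eta$ is small and $N$ is large. □
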